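# When the penalised likelihood of a sparse approximate factor model has a single local optimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the penalised Gaussian quasi-likelihood of an approximate factor model with a fixed, known number of factors. It is optimised jointly over the loadings and the idiosyncratic covariance matrix, whose eigenvalues are confined to a fixed interval. The factors and errors are i.i.d. Lipschitz images of Gaussian vectors. The true idiosyncratic covariance has at most $d$ non-zero entries per row, and this matrix, its inverse and its inverse Fisher information have bounded row sums. Put $\omega=\sqrt{\log p/n}+p^{-1/2}$. For pervasive factors and small $d\omega$, we prove that the SCAD and MCP criteria have, with high probability, exactly one local minimiser up to rotation. This requires a regularisation parameter above a constant times $\omega$, and non-zero covariances above a constant times that parameter. The minimiser is the oracle estimator, and $p$ may be exponential in $n$. For Gaussian data the result extends to weak, evenly spread factors, and neither term of $\omega$ can be reduced in order: below $p^{-1/2}$, a continuum of inconsistent local minimisers can appear. With pervasive factors and an incoherence condition, the Lasso has no such barrier.

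## 1. Introduction

An approximate factor model [4] writes the covariance matrix of $p$ variables as $\Sigma=\Lambda\Lambda'+\Psi$, where $\Lambda$ has few columns and $\Psi$ need not be diagonal. For sparse $\Psi$, Bai and Liao [1] proposed to penalise $\Psi$ and to optimise the Gaussian likelihood jointly in $(\Lambda,\Psi)$. This criterion has three sources of non-convexity: the product $\Lambda\Lambda'$, the term $\log|\Sigma|$, and possibly the penalty. Multiple likelihood roots do occur, both in factor analysis [11] and in covariance models with zeros [8]. A theory for the global optimum therefore does not describe what an algorithm returns.

Poignard and Terada [17] obtained guarantees for all local optima of a two-step version of the problem. They fix the loadings at a preliminary estimate and impose $2\hat S-\Sigma\succ aI$, where $\hat S$ is the sample covariance matrix. This constraint makes the loss convex, but it cannot be met when $p>n$. Their likelihood-based support recovery theorem requires $n\gtrsim\|\Psi_0^{-1}\|_F^{12}k_0^4p$, where $k_0\ge p$ counts the non-zero entries of the true matrix $\Psi_0$. It gives the entrywise rate $\sqrt{p/n}$.

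Related results leave the same gap. The consistency theory of [1] allows $p\gg n$ but concerns the global optimum. Without factors, Lam and Fan [12] prove that a good local minimiser exists when $n$ exceeds $k_0$ by logarithmic factors, and [7] gives an existence result for general losses under an assumed local curvature. The convexity region $2\hat S\succ\Sigma$ is analysed in [24] for $n$ a multiple of $p$. Loh and Wainwright [15] prove uniqueness of the stationary point with $n\gtrsim d^2\log p$, but for sparse *precision* matrices, where the loss is convex.

We ask when the joint criterion has a single local optimum. We assume i.i.d. data with Gaussian concentration, a known number of factors, row-sum bounds on $\Psi_0$ and related matrices, and a fixed eigenvalue interval for $\Psi$. With pervasive factors our scaling is $n\gtrsim d^2\log p$ and $p\gtrsim d^2$, where $d$ is the row sparsity of $\Psi_0$. Let $\gamma$ be the regularisation parameter and $\omega=\sqrt{\log p/n}+p^{-1/2}$. There are three main results.

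First, suppose that $\gamma\gtrsim\omega$ and that the non-zero covariances exceed a large multiple of $\gamma$. Then the SCAD or MCP criterion has one local minimiser up to rotation, and it is the oracle estimator (Theorem 4.1). Its entrywise error is of order $\sqrt{\log p/n}$. For Gaussian data, evenly spread factors may be as weak as $\lambda_{\min}(\Lambda_0'\Lambda_0)\gtrsim d^2(1+p\log p/n)$.

Second, Gaussian models with diagonal $\Psi_0$ show that both terms of $\omega$ are needed (Theorem 4.2). The quantity $\omega$ is familiar as the thresholding level of POET [10]. Here it is the order of regularisation at which spurious optima disappear.

Third, the term $p^{-1/2}$ is caused by the flatness of SCAD and MCP. With pervasive factors and incoherence, the Lasso criterion has one local minimiser whenever $\sqrt{\log p/n}\lesssim\gamma\lesssim1/d$ (Theorem 4.3).

The proofs follow the programme of [14, 15], which derives statements about stationary points from restricted strong convexity. The work lies in establishing such an inequality for a non-convex profile likelihood, on the whole parameter set and around a data-dependent centre. We use spectral sparsification [2, 6] to approximate each candidate covariance matrix by one with a short description.

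Section 2 gives the framework. Section 3 states the curvature inequality and error bounds. Section 4 treats uniqueness and support recovery, and Section 5 treats inference and computation. All proofs are in Appendix A.

**Notations.** For a matrix $M$, the spectral and Frobenius norms are $\|M\|_s$ and $\|M\|_F$. The largest absolute row sum is $\|M\|_\infty$, the largest absolute entry is $\|M\|_{\max}$, the sum of absolute entries is $\|M\|_1$, and the number of non-zero entries is $\|M\|_0$. We put $\langle M,N\rangle=\operatorname{tr}(M'N)$. The matrix $M_{\mathcal A}$ agrees with $M$ on the index set $\mathcal A$ and vanishes elsewhere, and $\mathbb S_{\mathcal A}$ is the space of symmetric matrices supported on $\mathcal A$. Positive constants $c$ (small) and $C$ (large) depend only on the quantities $m,\kappa,b,\mu,\zeta$ defined below and may change from line to line. Each statement asserts that suitable constants exist.

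## 2. Framework

We observe independent copies
$$X_i=\Lambda_0F_i+u_i\in\mathbb R^p,\qquad i=1,\dots,n.$$
The number $m\ge1$ of factors is known. The vectors $F_i$ and $u_i$ are centred and uncorrelated, with covariance matrices $I_m$ and $\Psi_0$. Write
$$\hat S=\frac1n\sum_iX_iX_i',\qquad W=\frac1n\sum_iu_iu_i'-\Psi_0,\qquad \Theta_0=\Psi_0^{-1},\qquad\Sigma_0=\Lambda_0\Lambda_0'+\Psi_0 .$$
Let $\mathcal A$ be the support of $\Psi_0$ and $k_0=|\mathcal A|$. Let $\psi_{\min}$ be the smallest modulus of a non-zero off-diagonal entry, with $\psi_{\min}=\infty$ if $\Psi_0$ is diagonal. Define
$$\mathcal H:\mathbb S_{\mathcal A}\to\mathbb S_{\mathcal A},\qquad \mathcal HE=(\Theta_0E\Theta_0)_{\mathcal A}.$$
Thus $\mathcal H/2$ is the Gaussian Fisher information when the $u_i$ are observed and $\mathcal A$ is known. Fix $\kappa\ge1$.

**Assumption 1.** The vector $(F_i',u_i')'$ is the image of a standard Gaussian vector under a $\kappa$-Lipschitz map. We call the data *Gaussian* when this map is linear.

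**Assumption 2.** Each row of $\Psi_0$ has at most $d$ non-zero entries. Moreover $\|\Psi_0\|_\infty\le\kappa$, $\|\Theta_0\|_\infty\le\kappa$, and $\|E\|_{\max}\le\kappa\|\mathcal HE\|_{\max}$ for all $E\in\mathbb S_{\mathcal A}$.

**Assumption 3.** For some $r\in(0,1]$, we have $\|\Lambda_0\|_{\max}\le\kappa r$ and $\lambda_{\min}(\Lambda_0'\Lambda_0)\ge pr^2/\kappa$. Either $r=1$ (pervasive factors) or the data are Gaussian.

**Assumption 4.** The penalty is $\operatorname{pen}(\Psi)=\sum_{j\ne k}\phi_\gamma(|\Psi_{jk}|)$, with $\phi_\gamma(0)=0$. On $[0,\infty)$ the derivative $\phi_\gamma'$ is $\mu$-Lipschitz, takes values in $[0,\gamma]$, and satisfies $\phi_\gamma'(0)=\gamma$. The penalty is called *flat* if $\phi_\gamma'(t)=0$ for $t\ge\zeta\gamma$.

**Remark.**

(i) Assumption 1 is stronger than the coordinatewise sub-Gaussian condition of [17].

(ii) The bound on $\mathcal H^{-1}$ is the analogue of the conditions on the inverse information in [17, 18]. Given the two row-sum bounds, it holds with a larger $\kappa$ when $\Psi_0$ is block diagonal with full blocks, or when $\|a\Theta_0-I\|_\infty\le0.4$ for some $a>0$.

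(iii) Assumption 4 is a version of the amenability condition of [15]. It covers the Lasso, SCAD [9] and MCP [23]. The last two are flat.

Fix any $b\ge2\kappa$ and let $\Omega=\{\Psi=\Psi':b^{-1}I\preceq\Psi\preceq bI\}$. The problem is
$$\min_{\Lambda\in\mathbb R^{p\times m},\ \Psi\in\Omega}\ \ell(\Lambda\Lambda'+\Psi)+\operatorname{pen}(\Psi),\qquad \ell(\Sigma)=\log|\Sigma|+\operatorname{tr}(\hat S\Sigma^{-1}).\tag{2.1}$$
Some eigenvalue constraint is needed. If $p>n$, the criterion tends to $-\infty$ along $\Lambda=0$, $\Psi=\hat S+tI$ as $t\downarrow0$. We impose no $\ell_1$ side constraint.

Put
$$w=\sqrt{\frac{\log p}{n}},\qquad\omega=w+\frac1{\sqrt p},\qquad\sigma=\frac\omega r,\qquad\rho=pr^2,\qquad\nu=p\omega^2=\sigma^2\rho .$$
Our scaling condition is
$$d\sigma\le c.\tag{2.2}$$
Up to constants, it says that $\rho\ge Cd^2(1+p\log p/n)$.

Let $\partial\operatorname{pen}(\Psi)$ be the set of symmetric $\xi$ with zero diagonal such that, for $j\ne k$, we have $\xi_{jk}=\phi_\gamma'(|\Psi_{jk}|)\operatorname{sign}(\Psi_{jk})$ if $\Psi_{jk}\ne0$ and $|\xi_{jk}|\le\gamma$ otherwise. A pair $(\Lambda,\Psi)$, with $\Sigma=\Lambda\Lambda'+\Psi$, is *stationary* if some $\xi\in\partial\operatorname{pen}(\Psi)$ satisfies
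$$\nabla\ell(\Sigma)\Lambda=0,\qquad\langle\nabla\ell(\Sigma)+\xi,\ \bar\Psi-\Psi\rangle\ge0\quad\text{for all }\bar\Psi\in\Omega.\tag{2.3}$$
Factor likelihoods have saddle points that omit a factor, for instance with $\Lambda=0$. We call a stationary point *admissible* if $\lambda_{\min}(\Lambda'\Lambda)\ge\rho/b$, or if $\Lambda$ is a local minimiser for fixed $\Psi$. **Every local minimiser of (2.1) is an admissible stationary point**, including those on the boundary of $\Omega$.

Finally, define the profile loss $f(\Psi)=\min_\Lambda\ell(\Lambda\Lambda'+\Psi)$. Lemma A.2 shows that, with high probability, the minimum is attained at a unique matrix $\Lambda\Lambda'=L(\Psi)$ and $f$ is smooth. We write $G=\nabla f$.

## 3. Error bounds

When $p>n$, the loss $\ell$ has directions of negative curvature at every point. Nevertheless, the profile loss is strongly convex in a restricted sense along segments that start near $\Psi_0$, however far they extend in $\Omega$.

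**Theorem 3.1.** *Suppose Assumptions 1–3 and (2.2) hold. There is a constant $\alpha>0$ such that, with probability at least $1-1/p$,*
$$\langle G(\Psi)-G(B),\Psi-B\rangle\ \ge\ \alpha\|\Psi-B\|_F^2-C\omega\|(\Psi-B)_{\mathcal A^c}\|_1\tag{3.1}$$
*simultaneously for all $\Psi\in\Omega$ and all symmetric $B$ with $\|B-\Psi_0\|_\infty\le cr$.*

**Remark.**

(i) The tolerance in (3.1) is linear in the $\ell_1$ norm, whereas the usual one is quadratic [14]. The penalty can therefore absorb it without a side constraint.

(ii) The tolerance involves only entries outside $\mathcal A$, and $B$ may depend on the data. These two features turn an error bound into exact uniqueness.

**Corollary 3.2.** *Suppose Assumptions 1–4 and (2.2) hold and $\gamma\ge C\omega$. With probability at least $1-1/p$, every admissible stationary point of (2.1) satisfies*
$$\|\Psi-\Psi_0\|_F\le C\gamma\sqrt{k_0},\qquad\|\Psi-\Psi_0\|_1\le C\gamma k_0 .$$

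For $n\le p\log p$ and $\gamma\asymp\omega$, this gives $p^{-1}\|\Psi-\Psi_0\|_F^2\le Cd\log p/n$. In the regime studied in [3], this is the minimax order even when the $u_i$ are observed.

## 4. Support recovery and uniqueness

The *oracle estimator* minimises $\ell(\Lambda\Lambda'+\Psi)$ over $\Lambda$ and $\Psi\in\Omega\cap\mathbb S_{\mathcal A}$.

**Theorem 4.1.** *Suppose Assumptions 1–4 and (2.2) hold, the penalty is flat, and*
$$\gamma\ge C\omega,\qquad\psi_{\min}\ge C\gamma .$$
*With probability at least $1-1/p$, the following statements hold.*

*(i) Problem (2.1) has exactly one admissible stationary point $(\hat\Lambda,\hat\Psi)$, up to rotation of $\hat\Lambda$. It is the global minimiser and the oracle estimator, and $\operatorname{supp}(\hat\Psi)=\mathcal A$.*

*(ii) For every $\Psi\in\Omega$ and $\xi\in\partial\operatorname{pen}(\Psi)$,*
$$\langle G(\Psi)+\xi,\Psi-\hat\Psi\rangle\ge\frac\alpha2\|\Psi-\hat\Psi\|_F^2.\tag{4.1}$$

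*(iii) We have $\|\hat\Psi-\Psi_0\|_{\max}+\|\hat\Lambda\hat\Lambda'-\Lambda_0\Lambda_0'\|_{\max}\le Cw$, and*
$$\big\|\hat\Psi-\Psi_0-\mathcal H^{-1}(\Theta_0W\Theta_0)_{\mathcal A}\big\|_{\max}\le Cd\sigma w.\tag{4.2}$$

**Remark.**

(i) By (4.1), the penalised profile criterion increases strictly along every segment in $\Omega$ that starts at $\hat\Psi$.

(ii) Let $r=1$, $d\ge2$ and $p\ge n$. Since $(d-1)\psi_{\min}\le\kappa$, the signal condition implies (2.2). With $\gamma\asymp\omega$, the only sample size requirement is then $n\ge C\psi_{\min}^{-2}\log p$. Every method needs this order for support recovery, by Fano's inequality applied to the matrices $I+\psi(e_je_k'+e_ke_j')$, $0<\psi\le1/2$.

(iii) No inequality between $\mu$ and $\alpha$ is required. The condition $3\mu<4\alpha_1$ of [17] led to SCAD parameters of order $10^7$ in their first Gaussian experiment. Theorem 4.1 covers the customary value $3.7$.

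Both terms of $\omega$ are needed, already for a strict factor model.

**Theorem 4.2.** *Suppose Assumptions 1–4 and (2.2) hold, the data are Gaussian, and $\Psi_0$ is diagonal. Each of the following holds with probability at least $1-C/p$.*

*(i) If $\gamma\le cw$, no admissible stationary point has the correct support.*

*(ii) Suppose the penalty is flat and, for some unit vector $v$, all entries of $\Lambda_0v$ have modulus at least $r/\kappa$. If $Cw\le\gamma\le c/\sqrt p$, then (2.1) has a continuum of local minimisers with distinct matrices $\Psi$. Each has no zero in its first row and satisfies $\|\Psi-\Psi_0\|_s\ge c$.*

In (ii), a small change in the loadings of one variable is offset by covariances of size $p^{-1/2}$ between that variable and all the others. The likelihood does not change, and a flat penalty does not shrink these covariances. The Lasso does shrink them.

**Theorem 4.3.** *Suppose Assumptions 1–3 and (2.2) hold with $r=1$, and let $\phi_\gamma(t)=\gamma t$. Suppose that, for some $\iota\in(0,1]$,*
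$$\|(\Theta_0E\Theta_0)_{\mathcal A^c}\|_{\max}\le(1-\iota)\|\mathcal HE\|_{\max}\qquad\text{for all }E\in\mathbb S_{\mathcal A}.\tag{4.3}$$
*Allow the constants to depend on $\iota$. If $Cw\le\gamma\le c/d$, then with probability at least $1-1/p$, problem (2.1) has exactly one admissible stationary point up to rotation. It satisfies*
$$\operatorname{supp}(\hat\Psi)\subseteq\mathcal A,\qquad\|\hat\Psi-\Psi_0\|_{\max}\le C\gamma,\qquad\|\hat\Psi-\Psi_0\|_s\le Cd\gamma .$$

Diagonal matrices satisfy (4.3). In the setting of Theorem 4.2(ii) with $r=1$, the same data and the same $\gamma$ thus give one local minimiser for the Lasso and a continuum for SCAD and MCP.

## 5. Applications

### 5.1. Efficient inference

For $(j,k)\in\mathcal A$, let $E_{jk}=(e_je_k'+e_ke_j')/2$ and $v_{jk}^2=2\langle E_{jk},\mathcal H^{-1}E_{jk}\rangle$. This is the Gaussian Cramér–Rao bound for $\Psi_{0,jk}$ when the support is known and the errors are observed.

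**Corollary 5.1.** *Under the conditions of Theorem 4.1, suppose the data are Gaussian and $d\sigma\sqrt{\log p}\to0$. For any choice of local minimiser of (2.1) and any $(j,k)\in\mathcal A$,*
$$\sqrt n\,(\hat\Psi_{jk}-\Psi_{0,jk})/v_{jk}\ \longrightarrow\ N(0,1)\quad\text{in distribution}.$$

### 5.2. Computation

Put $q(\Psi)=\gamma\sum_{j\ne k}|\Psi_{jk}|-\operatorname{pen}(\Psi)$ and $\Phi=f+\operatorname{pen}$. With $L_0=C\nu$, consider the composite gradient iteration (compare [14])
$$\Psi^{t+1}=\arg\min_{\Psi\in\Omega}\Big\{\langle\nabla(f-q)(\Psi^t),\Psi\rangle+L_0\|\Psi-\Psi^t\|_F^2+\gamma\sum_{j\ne k}|\Psi_{jk}|\Big\}.$$
Each step consists of an eigendecomposition and a strongly convex problem.

**Corollary 5.2.** *On the event of Theorem 4.1, for every starting point $\Psi^0\in\Omega$,*
$$\|\Psi^t-\hat\Psi\|_F^2\le C(1-c\nu^{-2})^t\{\Phi(\Psi^0)-\Phi(\hat\Psi)\}.$$

Since $\nu\le p$, this bound is halved every $O(p^2)$ steps. No preliminary estimator is needed.

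## 6. Discussion

Under the assumptions of Section 2, the joint penalised likelihood needs neither a two-step approximation nor a restriction to its convexity region. For flat penalties and sufficiently large non-zero covariances, spurious optima disappear once the regularisation reaches the order $\sqrt{\log p/n}+p^{-1/2}$.

We determine this threshold only up to constants, which depend on $b$ and have not been optimised. Serial dependence, an unknown or growing number of factors, and weak factors with non-Gaussian data are not covered. We also do not know how far the row-sum conditions can be weakened.

## Appendix A: Technical appendix

Assumptions 1–3 and (2.2) are in force. They imply $w\le\omega\le\sigma$, $\nu\ge1$ and $p\ge\rho\ge\sigma^{-2}$. In particular, $p$ is large. Let $\mathbf Y,\mathbf F,\mathbf U$ have rows $X_i'/\sqrt n$, $F_i'/\sqrt n$, $u_i'/\sqrt n$. Then $\mathbf Y=\mathbf F\Lambda_0'+\mathbf U$ and $\hat S=\mathbf Y'\mathbf Y$.

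### A.1. Intermediary results

We use the following published results.

**(T1)** [13] A $K$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $e^{-t^2/(2K^2)}$.

**(T2)** [22] Take $n$ i.i.d. vectors in $\mathbb R^k$ with sub-Gaussian norm at most $C$. With probability at least $1-2e^{-t}$, their sample second moment matrix is within $C\{\sqrt{(k+t)/n}+(k+t)/n\}$ of its mean in spectral norm.

**(T3)** [20] Take $n$ i.i.d. positive semidefinite $k\times k$ matrices of norm at most $R$, whose mean has norm at most $C$. With probability at least $1-2ke^{-t}$, their average is within $C(\sqrt{Rt/n}+Rt/n)$ of the mean in spectral norm.

**(T4)** [6, Section 4] For any matrix $A$, any $k\ge1$ and $\varepsilon\in(0,1/2)$, there is a diagonal matrix $D$ with at most $Ck/\varepsilon^2$ non-zero entries such that $\|A'D^2A-A'A\|_s\le\varepsilon(\|A\|_s^2+\|A\|_F^2/k)$.

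**(T5)** [21, Lemma 5.4] For $p\times m$ matrices, with the minimum over orthogonal $O$,
$$\min_O\|\Lambda O-\Lambda_*\|_F^2\le2\|\Lambda\Lambda'-\Lambda_*\Lambda_*'\|_F^2/\lambda_{\min}(\Lambda_*'\Lambda_*).$$

**Lemma A.1.** *With probability at least $1-Cp^{-2}$, the following bounds hold.*

*(a) $\|W\|_{\max}+\|\mathbf U'\mathbf F\|_{\max}+\|\mathbf F'\mathbf F-I\|_s\le Cw$ and $\|W\Theta_0\Lambda_0\|_{\max}\le Cw\sqrt\rho$.*

*(b) $\|W\|_s\le C(\sqrt{p/n}+p/n)$, $\|\mathbf U\|_s\le C\sqrt\nu$ and $\|\mathbf U'\mathbf F\|_s\le C\sqrt{p/n}$. If $n\ge p$, then also $\|\Sigma_0^{-1/2}\hat S\Sigma_0^{-1/2}-I\|_s\le C\sqrt{p/n}$.*

*(c) $\|\mathbf Uv\|_2\le C(\|v\|_2+w\|v\|_1)$ for all $v\in\mathbb R^p$.*

*Proof.* By (T1), the vectors $(F_i',u_i')'$ and $\Sigma_0^{-1/2}X_i$ are sub-Gaussian. Part (a) follows from the scalar Bernstein inequality and a union bound. Part (b) follows from (T2), using $\|\mathbf U'\mathbf F\|_s\le\|\mathbf U\|_s\|\mathbf F\|_s$ when $p>n$.

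For (c), let $s=\min(p,\lceil w^{-2}\rceil)$. By (T2) and a union bound over supports, $\|\mathbf Uv\|_2\le C\|v\|_2$ for all $s$-sparse $v$. If $s<p$, split a general $v$ into blocks of $s$ coordinates in decreasing order of modulus. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt s$. ∎

We work on this event from now on. Let $\vartheta$ be the diagonal matrix of the $m$ largest eigenvalues of $K(\Psi)=\mathbf Y\Psi^{-1}\mathbf Y'$, and let $V$ contain corresponding orthonormal eigenvectors. Define
$$P(\Psi)=VV',\quad N(\Psi)=(I-VV')\mathbf Y,\quad\Lambda(\Psi)=\mathbf Y'V(I-\vartheta^{-1})^{1/2},\quad L(\Psi)=\Lambda(\Psi)\Lambda(\Psi)'.$$
Let $\tilde S=\Psi^{-1/2}\hat S\Psi^{-1/2}$, and let $\Pi$ project on its $p-m$ trailing eigenvectors. The kernel of $\Pi$ is the column space of $\Psi^{-1/2}\Lambda(\Psi)$.

**Lemma A.2.** *For all $\Psi,B\in\Omega$, the following statements hold.*

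*(i) The entries of $\vartheta$ lie in $[c\rho,C\rho]$, and the other eigenvalues of $K(\Psi)$ are at most $C\nu$. Also $\|N(\Psi)\|_s^2+\|\hat S-L(\Psi)\|_s\le C\nu$.*

*(ii) Every admissible stationary point has $\Lambda\Lambda'=L(\Psi)$. The function $f(\Psi)=\ell(L(\Psi)+\Psi)$ is smooth, $G(\Psi)\Lambda(\Psi)=0$, and*
$$G(\Psi)=\nabla\ell(L(\Psi)+\Psi)=\Psi^{-1/2}\Pi(I-\tilde S)\Pi\Psi^{-1/2}=\Psi^{-1}\{L(\Psi)+\Psi-\hat S\}\Psi^{-1}.\tag{A.1}$$

*(iii) We have $\|P(\Psi)-P(B)\|_s\le C\sigma\|\Psi-B\|_s$. The maps $L$ and $G$ are $C\nu$-Lipschitz on $\Omega$ in Frobenius norm.*

*Proof.* (i) The matrix $\mathbf F\Lambda_0'$ has $m$ singular values of order $\sqrt\rho$, while $\|\mathbf U\|_s\le C\sigma\sqrt\rho$. Apply Weyl's inequalities, and use $\hat S-L=N'N+\mathbf Y'V\vartheta^{-1}V'\mathbf Y$. These bounds also hold on a neighbourhood of $\Omega$.

(ii) We use the classical description of the stationary loadings [19]. With $\tilde\Lambda=\Psi^{-1/2}\Lambda$, the first equation in (2.3) reads $\tilde S\tilde\Lambda=\tilde\Lambda(I+\tilde\Lambda'\tilde\Lambda)$. After a rotation, the columns of $\tilde\Lambda$ are orthogonal. Each column $\lambda$ is then zero or an eigenvector of $\tilde S$ with eigenvalue $1+\|\lambda\|_2^2$.

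If $\lambda_{\min}(\Lambda'\Lambda)\ge\rho/b$, all these eigenvalues belong to the leading group, so $\Lambda\Lambda'=L(\Psi)$.

Suppose instead that some column $\lambda$ is zero or a trailing eigenvector. There is a leading unit eigenvector $v$, with eigenvalue $\theta\ge c\rho$, orthogonal to all columns. If $\lambda=0$, replacing it by $tv$ changes the loss by $\log(1+t^2)-\theta t^2/(1+t^2)$, which is negative for small $t\neq0$. If $\lambda\ne0$, rotating it towards $v$ preserves the determinant and decreases the trace term. So $\Lambda$ is not a local minimiser.

The loss is coercive in $\Lambda$, so its minimum is attained, and only at $\Lambda\Lambda'=L(\Psi)$. The spectral gap makes $L$ smooth, and the envelope theorem gives the first equality in (A.1). The others follow from $\Psi^{-1/2}(L+\Psi)\Psi^{-1/2}=(I-\Pi)\tilde S+\Pi$.

(iii) Use a star for quantities evaluated at $B$, and put $M=(I-P_*)P$. Then
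$$MK-K_*M=N_*(\Psi^{-1}-B^{-1})\mathbf Y'P .$$
By (i), the left side has norm at least $c\rho\|M\|$, in both the spectral and Frobenius norms. Hence $\|M\|\le C\sigma\|\Psi-B\|$ in both norms. The same holds for $\bar M=P_*(I-P)$. The first claim follows because $P-P_*=M-\bar M$.

Next, $\mathbf Y'(P-P_*)\mathbf Y=N_*'M\mathbf Y-\mathbf Y'\bar MN$ has Frobenius norm at most $C\nu\|\Psi-B\|_F$. Also $V\vartheta^{-1}V'=g(K)$, where $g(\theta)=1/\theta$ on the leading group and $g=0$ on the trailing group. The function $g$ is $C\rho^{-2}$-Lipschitz on the union of the two spectra, so
$$\|g(K)-g(K_*)\|_F\le C\rho^{-2}\|K-K_*\|_F\le C\rho^{-1}\|\Psi-B\|_F.$$
Since $L=\mathbf Y'\{P-g(K)\}\mathbf Y$, the claim for $L$ follows. The claim for $G$ follows from (i) and (A.1). ∎

**Lemma A.3.** *With probability at least $1-Cp^{-2}$, the following hold for all symmetric $B$ with $\delta:=\|B-\Psi_0\|_\infty\le cr$.*

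*(i) Every column of $N(B)-\mathbf U$ has Euclidean norm at most $C\omega$. After a rotation of $\Lambda(B)$, we have $\|\Lambda(B)-\Lambda_0\|_{\max}\le C\omega$.*

*(ii) If $B=\Psi_0+E$ with $E\in\mathbb S_{\mathcal A}$, $\|E\|_{\max}\le t$ and $w\le t\le cr/d$, then*
$$\|G(B)-\Theta_0(E-W)\Theta_0\|_{\max}\le Cdt(\sigma+t),\qquad\|L(B)-\Lambda_0\Lambda_0'\|_{\max}\le Ct.\tag{A.2}$$

*Proof.* The matrix $B$ is interior to $\Omega$. A Neumann series gives
$$\|B^{-1}\|_\infty\le C,\qquad\|B^{-1}-\Theta_0\|_\infty\le C\delta.\tag{A.3}$$

(i) Since $(I-P)\mathbf F\Lambda_0'=N-(I-P)\mathbf U$, we have $\|(I-P)\mathbf F\|_s\le C\sigma$. As $\|\mathbf F'\mathbf F-I\|_s\le C\sigma$, the orthogonal polar factor $O$ of $V'\mathbf F$ satisfies $\|\mathbf F-VO\|_s\le C\sigma$. Now
$$N-\mathbf U=(I-P)\mathbf F\Lambda_0'-P\mathbf U,\qquad\Lambda(B)O=(\Lambda_0\mathbf F'V+\mathbf U'V)(I-\vartheta^{-1})^{1/2}O .$$
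Since $r\sigma=\omega$ and $\rho^{-1}\le\sigma^2$, both claims follow once we show
$$\max_j\|P\mathbf Ue_j\|_2\le C\omega.\tag{A.4}$$
If $r=1$, then $\|V'\mathbf Ue_j\|_2\le\|\mathbf F'\mathbf Ue_j\|_2+C\sigma\le C\omega$, as required.

Otherwise the data are Gaussian. Lemma A.2(iii) and $\sigma\delta\le\omega$ reduce (A.4) to the case $B=\Psi_0$. We use rotational invariance, as in [16]. Put $\tilde{\mathbf U}=\mathbf U\Theta_0^{1/2}$, $\tilde{\mathbf Y}=\mathbf Y\Theta_0^{1/2}$ and $\tilde\Lambda=\Theta_0^{1/2}\Lambda_0$. Let $\Pi_0$ project on the orthogonal complement of the columns of $\tilde\Lambda$, and set $M=\Pi_0\tilde{\mathbf U}'V=\Pi_0\tilde{\mathbf Y}'V$. The eigenvector equation gives
$$M(\vartheta-I)=\Pi_0(\tilde{\mathbf U}'\mathbf F\tilde\Lambda'+\tilde{\mathbf U}'\tilde{\mathbf U}-I)\tilde{\mathbf Y}'V .$$
By Lemma A.1(b) and $p/n\le\rho$, we get $\|M\|_s\le C\sqrt{p/n}$.

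An orthogonal transformation of the range of $\Pi_0$ preserves the law of $(\mathbf F,\tilde{\mathbf U})$ and leaves $K(\Psi_0)$ unchanged. It therefore preserves the law of $M$. By concentration on the sphere, with probability at least $1-Cp^{-2}$,
$$\max_j\|M'\Psi_0^{1/2}e_j\|_2\le C\sqrt{\log p/p}\,\|M\|_s\le Cw .$$
Finally, $V'\mathbf Ue_j=M'\Psi_0^{1/2}e_j+V'\mathbf Uv_j$, where $v_j=\Theta_0\Lambda_0(\Lambda_0'\Theta_0\Lambda_0)^{-1}\Lambda_0'e_j$. The entries of $v_j$ are at most $C/p$ in modulus, so Lemma A.1(c) gives $\|\mathbf Uv_j\|_2\le C\omega$. This proves (A.4).

(ii) Let $\Lambda$ be the rotated $\Lambda(B)$ and let $A=\mathbf Y'\mathbf F(\mathbf F'\mathbf F)^{-1/2}$. Then $\|A-\Lambda_0\|_{\max}\le Cw$ and
$$\hat S=AA'+\Psi_0+W-R,\qquad R=\mathbf U'\mathbf F(\mathbf F'\mathbf F)^{-1}\mathbf F'\mathbf U,\qquad\|R\|_{\max}\le Cw^2 .$$
Put $\Xi=AA'-\Lambda\Lambda'$ and $H=B^{-1}\Lambda/\rho$. By (A.1),
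$$BG(B)B=E-W+R-\Xi.\tag{A.5}$$
Since $G(B)\Lambda=0$, we have $\Xi H=(E-W+R)H$. By (i) and (A.3),
$$\|H\|_{\max}\le\frac C{pr},\qquad\|H-\Theta_0\Lambda_0/\rho\|_{\max}\le\frac{C(\sigma+\delta)}{pr}.$$
Lemma A.1(a) now gives $r\|\Xi H\|_{\max}\le C(w\sigma+w\delta+\delta/p)$.

The matrices $A'H$ and $\Lambda'H$ are within $C(\sigma+\delta)$ of $\Lambda_0'\Theta_0\Lambda_0/\rho$, so they and their inverses are bounded. The map $M\mapsto M(H'M)^{-1}M'$ sends $AA'H$ to $AA'$ and $\Lambda\Lambda'H$ to $\Lambda\Lambda'$. These two arguments have entries of size at most $Cr$ and differ by $\Xi H$. The corresponding matrices $H'M$ differ by at most $C\|\Xi H\|_{\max}/r$. Therefore
$$\|\Xi\|_{\max}\le Cr\|\Xi H\|_{\max}\le Cdt(\sigma+t),$$
where we used $\delta\le dt$. Both claims follow from (A.3), (A.5) and $L(B)=AA'-\Xi$. ∎

The next three lemmas form the probabilistic part of Theorem 3.1.

**Lemma A.4.** *For every symmetric $M$ and $\varepsilon>0$, there is a symmetric $T$ with $\|M-T\|_s\le\varepsilon$ and $\|T\|_0\le C\|M\|_1\|M\|_\infty/\varepsilon^2$.*

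*Proof.* If $\|M\|_\infty\le\varepsilon$, take $T=0$. Otherwise write $M=A_+'A_+-A_-'A_-$ as follows. For $j<k$, give $A_\pm$ the row $\sqrt{|M_{jk}|/2}\,(e_j\pm\operatorname{sign}(M_{jk})e_k)'$. Give the row $\sqrt{|M_{jj}|}\,e_j'$ to $A_+$ or $A_-$ according to the sign of $M_{jj}$. Then $\|A_\pm\|_s^2\le\|M\|_\infty$ and $\|A_\pm\|_F^2\le\|M\|_1$.

Apply (T4) to both matrices, with $k=\lceil\|M\|_1/\|M\|_\infty\rceil$ and accuracy $\varepsilon/(4\|M\|_\infty)$. Each retained row creates at most four non-zero entries. ∎

**Lemma A.5.** *Fix $\varepsilon\in(0,1)$, a matrix $0\preceq\Gamma\preceq2bI$, and sets $S_1,\dots,S_p\subseteq\{1,\dots,p\}$ of size at most $s$, where $s\ge1$. If $sw^2\le c_\varepsilon$, then with probability at least $1-Cp^{-2}$,*
$$\|\mathbf U\Theta_0D\Gamma^{1/2}\|_F\ge\|\Theta_0^{1/2}D\Gamma^{1/2}\|_F-\varepsilon\|D\|_F$$
*for all $p\times p$ matrices $D$ whose $j$th column is supported on $S_j$ for every $j$.*

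*Proof.* Let $z_i=\Theta_0u_i$. The two norms being compared are the empirical and population $L^2$ norms of $z\mapsto\Gamma^{1/2}D'z$. For $a\ge1$, split $D'z=\mathcal T_zD+\mathcal R_zD$, where
$$(\mathcal T_zD)_j=(D'z)_j\,\mathbf 1\{\|z_{S_j}\|_2^2\le as\}.$$

Markov's inequality gives $\mathbb P(\|z_{S_j}\|_2^2>as)\le C/a$. By Cauchy–Schwarz, the sub-Gaussian vector $z_{S_j}\mathbf 1\{\|z_{S_j}\|_2^2>as\}$ has a second moment matrix of norm at most $Ca^{-1/2}$. Apply (T2) for each $j$ and sum over columns. Both squared $L^2$ norms of $\Gamma^{1/2}\mathcal R_zD$ are then at most $C(a^{-1/2}+\sqrt s\,w)\|D\|_F^2$, for all $D$.

The positive operators $\mathcal T_{z_i}^*\Gamma\mathcal T_{z_i}$ act on a space of dimension at most $p^2$. They have norm at most $2bas$, and their mean has norm at most $C$. By (T3), the two squared $L^2$ norms of $\Gamma^{1/2}\mathcal T_zD$ differ by at most $C(\sqrt{as}\,w+asw^2)\|D\|_F^2$.

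Choose $a$ large and then $c_\varepsilon$ small, and use the triangle inequality. ∎

**Lemma A.6.** *Fix $\varepsilon\in(0,1/(8b))$ and a constant $C_0$, and suppose $d\omega\le c_\varepsilon$. With probability at least $1-Cp^{-2}$, the following holds for all $\Psi,B\in\Omega$ with $\|B-\Psi_0\|_s\le\varepsilon$ and all $n\times p$ matrices $Z$ satisfying*
$$\|(Z-\mathbf U\Theta_0)v\|_2\le\varepsilon\|v\|_2+C_0\omega\|v\|_1\qquad(v\in\mathbb R^p).\tag{A.6}$$
*With $\Delta=\Psi-B$, $\tau=\omega\|\Delta_{\mathcal A^c}\|_1$ and $\Theta=(\Lambda_0\Lambda_0'+\Psi)^{-1}$,*
$$\|\Theta_0^{1/2}\Delta\Theta^{1/2}\|_F\le\|Z\Delta\Theta^{1/2}\|_F+C\sqrt\varepsilon\,\|\Delta\|_F+C_\varepsilon\sqrt\tau .$$
*The constant $C$ may depend on $C_0$ but not on $\varepsilon$.*

*Proof.* Let $t=a\omega$, where $a\ge\max(b^2,\varepsilon^{-4})$ depends on $\varepsilon$. Take $a$ large and then $c_\varepsilon$ small, so that $dt\le\varepsilon$ and Lemma A.5 applies with $s=d+b^2/t^2$. Write $\|D\|_{1,2}^2=\sum_j\|De_j\|_1^2$. Lemma A.1(c) gives
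$$\|\mathbf U\Theta_0D\|_F\le C(\|D\|_F+w\|D\|_{1,2})\quad\text{for all }D.\tag{A.7}$$

*Step 1: a union bound over short descriptions.* A *code* is a triple $\mathfrak c=(J,\mathcal B,T)$ of the following kind.

- $J\subseteq\{1,\dots,p\}$, with complement $\bar J$.
- $\mathcal B$ is a set of index pairs with at most $b^2/t^2$ pairs in each column.
- $T$ is symmetric, has entries in $(\varepsilon/p)\mathbb Z\cap[-b-1,b+1]$, and satisfies $(\Psi_0+T)_{\bar J\bar J}\succeq I/(2b)$.

Its length is $|\mathfrak c|=|J|+|\mathcal B|+\|T\|_0$. Since $p$ is large, there are at most $(p+p^2+p^4)^k\le p^{5k}$ codes of length $k$.

Let $\Gamma$ be the inverse of the block $(\Sigma_0+T)_{\bar J\bar J}$, padded with zeros. Then $0\preceq\Gamma\preceq2bI$. Write $D^\circ=D_{(\mathcal A\cup\mathcal B)^c}$ and define
$$\varphi_{\mathfrak c}=\sup_{\|D\|_s\le b}\Big\{\|\Theta_0^{1/2}D\Gamma^{1/2}\|_F-\|\mathbf U\Theta_0D\Gamma^{1/2}\|_F-\varepsilon\|D\|_F-C_1\|D^\circ\|_F-C_1w\|D\|_{1,2}\Big\}.$$
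Taking $D=0$ shows that $\varphi_{\mathfrak c}\ge0$. Apply Lemma A.5 to $D-D^\circ$ and (A.7) to $D^\circ$. For a large constant $C_1$, this shows that $\varphi_{\mathfrak c}=0$ with probability at least $1-Cp^{-2}$. Thus its median is zero.

As a function of $\mathbf U$, the variable $\varphi_{\mathfrak c}$ is $\kappa b\sqrt{2b}$-Lipschitz in Frobenius norm. By Assumption 1 and (T1),
$$\mathbb P\big(\varphi_{\mathfrak c}>Cw\sqrt{|\mathfrak c|}\big)\le p^{-7|\mathfrak c|}\qquad(|\mathfrak c|\ge1).$$
There is only one code of length zero. Hence, with probability at least $1-Cp^{-2}$,
$$\varphi_{\mathfrak c}\le Cw\sqrt{|\mathfrak c|}\quad\text{for all codes},\tag{A.8}$$
where $C$ does not depend on $\varepsilon$.

*Step 2: a code for $(\Psi,B)$.* Note that $\|\Delta\|_s\le b$. Put
$$J=\{j:\|\Delta_{\mathcal A^c}e_j\|_1>1/\omega\},\qquad\mathcal B=\{(j,k)\notin\mathcal A:|\Delta_{jk}|>t\}.$$
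Then $|J|\le\tau$ and $|\mathcal B|\le\tau/(\omega t)$. Each column contains at most $b^2/t^2$ pairs of $\mathcal B$.

Obtain $M$ from $\Delta$ by setting to zero the rows and columns in $J$, and also the entries in $\mathcal A$ of modulus at most $t$. The latter entries form a matrix of spectral norm at most $dt\le\varepsilon$. Moreover,
$$\|M\|_\infty\le\frac1\omega+\frac{b^2}t\le\frac2\omega,\qquad\|M\|_1\le\frac{\|\Delta\|_F^2}t+\frac\tau\omega .$$
Apply Lemma A.4 to $M$ and round the entries to the grid, obtaining $T$. Then
$$\|(\Psi-\Psi_0-T)_{\bar J\bar J}\|_s\le4\varepsilon.\tag{A.9}$$
The four contributions are $B-\Psi_0$, the small entries, the sparsification and the rounding. Thus $\mathfrak c=(J,\mathcal B,T)$ is a code. Since $a\ge\varepsilon^{-4}$, its length satisfies
$$w^2|\mathfrak c|\le C\varepsilon^2\|\Delta\|_F^2+C_\varepsilon\tau.\tag{A.10}$$

*Step 3: comparison.* Let $D$ be $\Delta$ with the columns in $J$ set to zero. Then $\|D\|_s\le b$ and
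$$\|D^\circ\|_F^2\le t\|\Delta_{\mathcal A^c}\|_1=a\tau,\qquad\omega^2\|D\|_{1,2}^2\le2d\omega^2\|\Delta\|_F^2+2\tau.\tag{A.11}$$
The second bound uses $\omega\|\Delta_{\mathcal A^c}e_j\|_1\le1$ for $j\notin J$. Note also that $d\omega^2\le\varepsilon^2$.

Let $\bar\Theta$ be the inverse of $(\Lambda_0\Lambda_0'+\Psi)_{\bar J\bar J}$, padded with zeros. The block inverse formula shows that $0\preceq\Theta-\bar\Theta\preceq bI$ and that this difference has rank at most $|J|$. Since $\Delta\bar\Theta^{1/2}=D\bar\Theta^{1/2}$, we get
$$\|Z\Delta\Theta^{1/2}\|_F\ge\|ZD\bar\Theta^{1/2}\|_F,\qquad\|\Theta_0^{1/2}\Delta\Theta^{1/2}\|_F\le\|\Theta_0^{1/2}D\bar\Theta^{1/2}\|_F+C\sqrt\tau .$$
By (A.9), $\|\Gamma^{1/2}-\bar\Theta^{1/2}\|_s\le\|\Gamma-\bar\Theta\|_s^{1/2}\le C\sqrt\varepsilon$.

Put $e=C\sqrt\varepsilon\|\Delta\|_F+C_\varepsilon\sqrt\tau$. Using (A.11) throughout,
$$\begin{aligned}\|ZD\bar\Theta^{1/2}\|_F&\ge\|\mathbf U\Theta_0D\bar\Theta^{1/2}\|_F-e&&\text{by (A.6)}\\&\ge\|\mathbf U\Theta_0D\Gamma^{1/2}\|_F-2e&&\text{by (A.7)}\\&\ge\|\Theta_0^{1/2}D\Gamma^{1/2}\|_F-3e&&\text{by (A.8) and (A.10)}\\&\ge\|\Theta_0^{1/2}D\bar\Theta^{1/2}\|_F-4e .\end{aligned}$$
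This proves the lemma. ∎

We need two more elementary facts. The second is a form of the rank-sparsity principle of [5].

**Lemma A.7.** *(i) Let $S\succeq0$ and $\Sigma_1\succeq\eta\Sigma_2\succ0$, with $\eta>0$. Put $D=\Sigma_2-\Sigma_1$ and $g(\Sigma)=\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1}$. Then*
$$\langle g(\Sigma_2)-g(\Sigma_1),D\rangle\ge\langle(1+\eta)S-\Sigma_1,\ \Sigma_1^{-1}D\Sigma_2^{-1}D\Sigma_1^{-1}\rangle .$$

*(ii) Let $\|\Delta\|_s\le b$, and let $v$ be a unit vector with entries of modulus at most $C/\sqrt p$. Then $\|\Delta_{\mathcal A}v\|_2\le C\sqrt{d/p}\,\|\Delta\|_F$, $\|\Delta_{\mathcal A^c}v\|_1\le C\|\Delta_{\mathcal A^c}\|_1/\sqrt p$, and*
$$\|\Delta v\|_2^2\le\frac{Cd}p\|\Delta\|_F^2+\frac C{\sqrt p}\|\Delta_{\mathcal A^c}\|_1 .$$

*Proof.* (i) Both sides are invariant under simultaneous congruence, so take $\Sigma_1=I$. The left side equals $\langle S,D^2(\Sigma_2^{-1}+\Sigma_2^{-2})\rangle-\operatorname{tr}(D^2\Sigma_2^{-1})$. The matrices $D$ and $\Sigma_2$ commute, and $\Sigma_2^{-1}\succeq\eta I$.

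(ii) The first two bounds follow from Cauchy–Schwarz and the triangle inequality. For the third, use that non-negative numbers satisfy
$$x\le\min(R,x_1+x_2)\ \Longrightarrow\ x^2\le x_1^2+2Rx_2.\tag{A.12}$$
Indeed, $x^2\le xx_1+Rx_2\le(x^2+x_1^2)/2+Rx_2$. ∎

### A.2. Proofs

Since $p$ is large, the events of Lemmas A.1, A.3 and A.6 hold together with probability at least $1-1/p$.

**Proof of Theorem 3.1.** Use the notation $\Delta,\tau,\Theta$ of Lemma A.6, with $\varepsilon$ to be chosen. Let $\Lambda_*=\Lambda(B)$, and let the columns of $R$ be an orthonormal basis of the orthogonal complement of its column space. Define
$$Q_*=R(R'BR)^{-1}R',\qquad Q^\circ=R(R'\Psi R)^{-1}R',\qquad G^\circ=Q^\circ-Q^\circ\hat SQ^\circ .$$
By (A.1), $G(B)=Q_*-Q_*\hat SQ_*$. Thus $G^\circ$ is the same expression at $\Psi$, with the loading space held fixed. Put
$$Z=\mathbf YQ_*=N(B)B^{-1},\quad h=\|Z\Delta\|_F,\quad x=\|Z\Delta\Theta^{1/2}\|_F,\quad y=\|\Theta_0^{1/2}\Delta\Theta^{1/2}\|_F .$$
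We have $Z-\mathbf U\Theta_0=(N(B)-\mathbf U)B^{-1}+\mathbf U(B^{-1}-\Theta_0)$. Lemmas A.1(c) and A.3(i), together with (A.3), give (A.6) when $\|B-\Psi_0\|_\infty\le c\varepsilon$. Also,
$$\|Z\|_s\le C\sqrt\nu,\qquad\|Zv\|_2\le C(\|v\|_2+\omega\|v\|_1).\tag{A.13}$$

*Step 1: fixed loading space.* Apply Lemma A.7(i) to $R'BR$, $R'\Psi R$ and $R'\hat SR$, with $\eta=b^{-2}$. This gives
$$\langle G^\circ-G(B),\Delta\rangle\ge(1+\eta)\operatorname{tr}(Z\Delta Q^\circ\Delta Z')-\operatorname{tr}(Q_*\Delta Q^\circ\Delta).$$
We have $Q_*\preceq B^{-1}$, and
$$\begin{aligned}Q^\circ&=\Psi^{-1}-\Psi^{-1}\Lambda_*(\Lambda_*'\Psi^{-1}\Lambda_*)^{-1}\Lambda_*'\Psi^{-1},\\ \Theta&=\Psi^{-1}-\Psi^{-1}\Lambda_0(I+\Lambda_0'\Psi^{-1}\Lambda_0)^{-1}\Lambda_0'\Psi^{-1}.\end{aligned}$$
Lemma A.3(i) gives $\|\Lambda_*-\Lambda_0\|_s\le C\sigma\sqrt\rho$ after rotation, so $\|Q^\circ-\Theta\|_s\le C\sigma$. Hence
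$$\langle G^\circ-G(B),\Delta\rangle\ge(1+\eta)x^2-y^2-C\sigma h^2-C(\sigma+\varepsilon)\|\Delta\|_F^2.\tag{A.14}$$

*Step 2: movement of the loading space.* Let $\tilde S$ and $\Pi$ be evaluated at $\Psi$. Put
$$\Pi^\circ=\Psi^{1/2}Q^\circ\Psi^{1/2},\qquad D=\Psi^{-1/2}\Delta\Psi^{-1/2},\qquad\tilde N=ZB\Psi^{-1/2}.$$
The matrix $\Pi^\circ$ is the orthogonal projector whose kernel is the column space of $\Psi^{-1/2}\Lambda_*$. Since $\hat S=\mathbf Y'P(B)\mathbf Y+N(B)'N(B)$, we have $\tilde S\Pi^\circ=\tilde N'\tilde N\Pi^\circ$. Also $\|\tilde N\|_s\le C\sqrt\nu$ and $\|D\|_s\le C$.

The identities $Z\Lambda_*=0$ and $B\Psi^{-1}\Delta=\Delta\Psi^{-1}B$ give
$$\tilde N(I-\Pi^\circ)=-Z\Delta\Psi^{-1/2}(I-\Pi^\circ),\qquad\tilde ND=Z\Delta\Psi^{-1}B\Psi^{-1/2}.$$
Both matrices have Frobenius norm at most $Ch$. Hence so does $\tilde N\Pi^\circ D$.

The matrix $M=(I-\Pi)\Pi^\circ$ satisfies
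$$\tilde SM-M\Pi^\circ\tilde S\Pi^\circ=(I-\Pi)(I-\Pi^\circ)\tilde N'\tilde N\Pi^\circ .$$
The left side has Frobenius norm at least $(c\rho-C\nu)\|M\|_F$, and the right side at most $C\sqrt\nu\,h$. The two projectors have equal rank, so $T=\Pi-\Pi^\circ$ satisfies $\|T\|_F=\sqrt2\|M\|_F\le C\sqrt\nu\,h/\rho$. By (A.1),
$$\langle G(\Psi)-G^\circ,\Delta\rangle=\langle T,D\rangle-2\langle\tilde NT,\tilde N\Pi^\circ D\rangle-\langle T\tilde ST,D\rangle .$$
The first term is bounded by $C\sqrt\nu\,h\|\Delta\|_F/\rho$, and the other two by $C\nu h^2/\rho$. Therefore
$$|\langle G(\Psi)-G^\circ,\Delta\rangle|\le C\sigma^2(h^2+\|\Delta\|_F^2).\tag{A.15}$$

*Step 3: the factor directions.* The columns $v$ of $\Upsilon=\Lambda_0(\Lambda_0'\Lambda_0)^{-1/2}$ have entries of modulus at most $C/\sqrt p$. Lemma A.7(ii) gives $\|\Delta v\|_2^2\le Cd\omega^2\|\Delta\|_F^2+C\tau$. With (A.13), it also gives
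$$\|Z\Delta v\|_2\le C\min\big\{\sqrt p\,\omega,\ \sqrt d\,\omega\|\Delta\|_F+\|\Delta v\|_2+\tau/\sqrt p\big\}.$$
By (A.12), $\|Z\Delta v\|_2^2\le Cd\omega^2\|\Delta\|_F^2+C\tau$. Since $\Theta\succeq(I-\Upsilon\Upsilon')/b$ and $d\omega^2$ is small, we obtain
$$h^2\le bx^2+C\|\Delta\|_F^2+C\tau,\qquad\|\Delta\|_F^2\le Cy^2+C\tau.\tag{A.16}$$

*Step 4: conclusion.* For small $\sigma$, (A.14)–(A.16) yield
$$\langle G(\Psi)-G(B),\Delta\rangle\ge(1+\eta/2)x^2-y^2-C(\sigma+\varepsilon)\|\Delta\|_F^2-C\tau .$$
Lemma A.6 and Young's inequality give $y^2\le(1+\eta/8)x^2+C\varepsilon\|\Delta\|_F^2+C_\varepsilon\tau$. The right side of the preceding display is therefore at least
$$\frac\eta4y^2-C(\sigma+\varepsilon)\|\Delta\|_F^2-C_\varepsilon\tau .$$
Use the second bound in (A.16). Fix $\varepsilon$ small, and then take the constant $c$ in the theorem small. This proves (3.1). ∎

**Proof of Corollary 3.2.** Put $a_0=\min\{1,\alpha/(4\mu)\}$, with $a_0=1$ if $\mu=0$. Since $\phi_\gamma'(t)\ge(\gamma-\mu t)_+$,
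$$t\phi_\gamma'(t)+\frac\alpha4t^2\ge a_0\gamma t\qquad(t\ge0).\tag{A.17}$$
By (A.2), $\|G(\Psi_0)\|_{\max}\le Cw$. Take $\bar\Psi=B=\Psi_0$ in (2.3) and (3.1), and apply (A.17) on $\mathcal A^c$. With $\Delta=\Psi-\Psi_0$, we get
$$\frac{3\alpha}4\|\Delta\|_F^2+(a_0\gamma-C\omega)\|\Delta_{\mathcal A^c}\|_1\le2\gamma\|\Delta_{\mathcal A}\|_1\le2\gamma\sqrt{k_0}\|\Delta\|_F .$$
Both bounds follow. ∎

**Proof of Theorem 4.1.** *Step 1: the oracle estimator.* This step does not involve the penalty. As in [18], we use a fixed point argument. By (A.2), the continuous map
$$E\mapsto E-\mathcal H^{-1}\{G(\Psi_0+E)_{\mathcal A}\}$$
differs from the constant $\mathcal H^{-1}(\Theta_0W\Theta_0)_{\mathcal A}$ by at most $Cdt(\sigma+t)$ in maximum norm on the ball $\{E\in\mathbb S_{\mathcal A}:\|E\|_{\max}\le t\}$. Take $t=C_1w$ with $C_1$ large, and then $d\sigma$ small. The map sends the ball into itself.

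Brouwer's theorem gives $B\in\mathbb S_{\mathcal A}$ with
$$G(B)_{\mathcal A}=0,\qquad\|B-\Psi_0\|_{\max}\le Cw,\qquad\|G(B)\|_{\max}\le Cw.\tag{A.18}$$
By (A.2), the pair $(\Lambda(B),B)$ satisfies part (iii). Also $\|B-\Psi_0\|_\infty\le Cd\sigma r$, so Theorem 3.1 applies at $B$. It gives
$$\langle G(\Psi),\Psi-B\rangle\ge\alpha\|\Psi-B\|_F^2\qquad(\Psi\in\Omega\cap\mathbb S_{\mathcal A}).\tag{A.19}$$
Integrating along segments from $B$ shows that $(\Lambda(B),B)$ is the oracle estimator, uniquely up to rotation.

*Step 2: all other points.* Let $\Psi\in\Omega$, $\xi\in\partial\operatorname{pen}(\Psi)$ and $\Delta=\Psi-B$. Suppose $(j,k)\in\mathcal A$ and $\xi_{jk}\ne0$. Then $|\Psi_{jk}|<\zeta\gamma$, so
$$|\Delta_{jk}|\ge\psi_{\min}-Cw-\zeta\gamma\ge4\gamma/\alpha .$$
Hence $\xi_{jk}\Delta_{jk}\ge-\alpha\Delta_{jk}^2/4$ on all of $\mathcal A$. On $\mathcal A^c$ we use (A.17). Together with (3.1) and (A.18), this gives
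$$\langle G(\Psi)+\xi,\Delta\rangle\ge\frac{3\alpha}4\|\Delta\|_F^2+(a_0\gamma-C\omega)\|\Delta_{\mathcal A^c}\|_1 .$$
This proves (4.1) with $\hat\Psi=B$.

At an admissible stationary point, the left side is non-positive for some $\xi$. Thus $\Psi=B$ and $\Lambda\Lambda'=L(B)$. A global minimiser exists because $\Omega$ is compact, and it is admissible and stationary, so it is this point. Finally, $\psi_{\min}>\|B-\Psi_0\|_{\max}$ gives $\operatorname{supp}(B)=\mathcal A$. ∎

**Proof of Theorem 4.2.** (i) By (A.19), an admissible stationary point with diagonal $\Psi$ has $\Psi=B$, the oracle estimator. Since $B$ is interior to $\Omega$, stationarity requires $\|G(B)\|_{\max}\le\gamma$.

By (A.2), $|G(B)_{1k}|\ge c|W_{1k}|-C\sigma w$ for $k\ge2$. Given the first column of $\mathbf U$, the $W_{1k}$ are independent centred normal variables. Their variances are at least $c/n$, except on an event of probability $Cp^{-2}$. The largest modulus of $p-1$ independent standard normal variables exceeds $\sqrt{\log p}$ with probability at least $1-C/p$. Hence $\|G(B)\|_{\max}>\gamma$ when $\gamma/w$ and $\sigma$ are small.

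(ii) The variables $2,\dots,p$ satisfy the assumptions, with a changed constant in Assumption 3. Let $(\bar\Lambda,\bar B)$ be their oracle estimator, rotated as in Lemma A.3(i), and let $\bar f$ be their profile loss. By (A.18), $\|\nabla\bar f(\bar B)\|_{\max}\le\gamma/4$. For $\Psi$ close enough to $\bar B$,
$$\bar f(\Psi)\ge\bar f(\operatorname{diag}\Psi)-\frac\gamma2\sum_{j\ne k}|\Psi_{jk}|\ge\bar f(\bar B)-\operatorname{pen}(\Psi).$$
So $(\bar\Lambda,\bar B)$ is a local minimiser of the penalised criterion for these $p-1$ variables.

The range of $\gamma$ forces $\sqrt p\,w$ to be small, and in particular $n>p\log p$. Regress the first variable on the others by least squares. Let $\hat\beta$ be the coefficient vector and $\hat s^2$ the mean squared residual. By the Woodbury identity, the population coefficients are $O(1/p)$ entrywise, and the population residual variance is $\Psi_{0,11}+O(1/p)$. Gaussian regression theory and Lemma A.1(b) give, with probability at least $1-C/p$,
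$$\|\hat\beta\|_{\max}\le C(w+1/p),\qquad|\hat s^2-\Psi_{0,11}|\le C(w+p/n+1/p).$$

For $a\in\mathbb R^m$, define
$$\Lambda_a=\begin{pmatrix}(\bar\Lambda'\hat\beta-a)'\\\bar\Lambda\end{pmatrix},\qquad\Psi_a=\begin{pmatrix}\hat s^2+\hat\beta'\bar B\hat\beta+2a'\bar\Lambda'\hat\beta-a'a&(\bar B\hat\beta+\bar\Lambda a)'\\\bar B\hat\beta+\bar\Lambda a&\bar B\end{pmatrix}.$$
The matrix $\Lambda_a\Lambda_a'+\Psi_a$ does not depend on $a$. Its lower block is $\bar\Lambda\bar\Lambda'+\bar B$. The regression of the first variable on the others that it implies has parameters $(\hat\beta,\hat s^2)$.

Take $a=tv/\sqrt\rho$ with $t\in[t_0,2t_0]$, where the constant $t_0$ is small enough that $\|\bar\Lambda a\|_2\le1/(8\kappa)$. By Lemma A.3(i), every entry of $\bar\Lambda a$ has modulus at least $t_0/(2\kappa\sqrt p)$. If the constant $c$ in the theorem is small, then
$$\|\Psi_a-\Psi_0\|_s\le\frac1{4\kappa},\qquad|(\Psi_a)_{j1}|\ge\frac{t_0}{4\kappa\sqrt p}>\zeta\gamma\quad(j\ge2).$$
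Thus $\Psi_a$ is interior to $\Omega$, and its first column shows that $\|\Psi_a-\Psi_0\|_s\ge c$.

Near $(\Lambda_a,\Psi_a)$, the penalty on the first row and column is constant. The likelihood factorises into a marginal and a conditional part. So, up to a constant, the criterion is the penalised criterion for variables $2,\dots,p$ plus
$$\log s^2+\frac1{ns^2}\sum_i(X_{i1}-\beta'X_{i,-1})^2,$$
where $(\beta,s^2)$ are the regression parameters implied by $\Sigma$. The first part is at a local minimum and the second is at its global minimum. Hence $(\Lambda_a,\Psi_a)$ is a local minimiser for every $t\in[t_0,2t_0]$. ∎

**Proof of Theorem 4.3.** *Step 1: a stationary point.* On the ball $\{E\in\mathbb S_{\mathcal A}:\|E\|_{\max}\le3\kappa\gamma\}$, (A.2) gives
$$\|G(\Psi_0+E)-\Theta_0E\Theta_0\|_{\max}\le Cw+Cd\gamma(\sigma+\gamma)\le\iota\gamma/4 .$$
The correspondence
$$E\mapsto\big\{E-\mathcal H^{-1}(G(\Psi_0+E)+\xi)_{\mathcal A}:\ \xi\in\partial\operatorname{pen}(\Psi_0+E)\big\}$$
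therefore maps the ball into itself. It has a closed graph and non-empty convex values.

Kakutani's theorem gives $B=\Psi_0+E$ and $\xi_*\in\partial\operatorname{pen}(B)$ with $(G(B)+\xi_*)_{\mathcal A}=0$. Then $\|\mathcal HE\|_{\max}\le(1+\iota/4)\gamma$, and (4.3) yields $\|G(B)_{\mathcal A^c}\|_{\max}\le(1-\iota/2)\gamma$. The subdifferential of the absolute value is monotone. Hence, for all $\Psi\in\Omega$ and $\xi\in\partial\operatorname{pen}(\Psi)$, with $\Delta=\Psi-B$,
$$\langle G(B)+\xi,\Delta\rangle\ge\frac{\iota\gamma}2\|\Delta_{\mathcal A^c}\|_1.\tag{A.20}$$

The pair $(\Lambda(B),B)$ is admissible and stationary and satisfies the stated bounds. It remains to prove uniqueness. If $w\ge p^{-1/2}$, then $\gamma\ge C\omega$, and uniqueness follows from (3.1) and (A.20).

*Step 2: the case $w<p^{-1/2}$.* Now $n>p\log p$ and $\nu\le4$. Let $(\Lambda,\Psi)$ be an admissible stationary point, with subgradient $\xi$. Put
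$$\Lambda_*=\Lambda(B),\qquad\Sigma_*=\Lambda_*\Lambda_*'+B,\qquad\Sigma=\Lambda\Lambda'+\Psi,\qquad D=\Sigma-\Sigma_* .$$

By Lemma A.1(b) and Weyl's inequalities, the $p-m$ trailing eigenvalues of $B^{-1/2}\hat SB^{-1/2}$ are within $\varepsilon=C(d\gamma+\sqrt{p/n})$ of one. Hence $(1-\varepsilon)\Sigma_*\preceq\hat S\preceq(1+\varepsilon)\Sigma_*$, and $\varepsilon$ can be made as small as we wish. Since $\Lambda\Lambda'\preceq\hat S$ and $\Psi\preceq b^2B$, we have $\Sigma_*\succeq\Sigma/(2+b^2)$.

Let $\Pi_*$ be the Euclidean projector on the orthogonal complement of the columns of $\Lambda_*$. Lemma A.7(i) and $\Sigma_*^{-1}\succeq\Pi_*/b$ give
$$\langle G(\Psi)-G(B),D\rangle\ge c\operatorname{tr}(\Sigma_*^{-1}D\Sigma_*^{-1}D)\ge c\|\Pi_*D\Pi_*\|_F^2.\tag{A.21}$$

The matrix $L(\Psi)-L(B)$ has rank at most $2m$. By Lemma A.2(i) and (iii), its Frobenius norm is at most $C\min(1,\|\Delta\|_F)$. By (T5), we may rotate $\Lambda$ so that $H=\Lambda-\Lambda_*$ satisfies
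$$\|HH'\|_1\le p\|H\|_F^2\le C\min(1,\|\Delta\|_F^2).$$
In particular, $B+HH'\in\Omega$. We use this matrix as $\bar\Psi$ in (2.3).

Since $G(\Psi)\Lambda=0$ and $G(B)\Lambda_*=0$,
$$\langle G(\Psi),D\rangle=\langle G(\Psi),\Delta-HH'\rangle,\qquad\langle G(B),D\rangle=\langle G(B),\Delta+HH'\rangle .$$
Using (A.20), (A.21) and $\|G(B)\|_{\max}\le\gamma$, we obtain
$$\begin{aligned}0&\ge\langle G(\Psi)+\xi,\Delta-HH'\rangle\\&=\langle G(\Psi)-G(B),D\rangle+\langle G(B)+\xi,\Delta\rangle+\langle G(B)-\xi,HH'\rangle\\&\ge c\|\Pi_*D\Pi_*\|_F^2+\frac{\iota\gamma}2\|\Delta_{\mathcal A^c}\|_1-C\gamma\|\Delta\|_F^2.\end{aligned}\tag{A.22}$$

Finally, $\|\Delta\|_F^2\le\|\Pi_*\Delta\Pi_*\|_F^2+2\|\Delta(I-\Pi_*)\|_F^2$. Here $\Pi_*\Delta\Pi_*=\Pi_*(D-HH')\Pi_*$ and $\|HH'\|_F\le C\|\Delta\|_F/p$. Apply Lemma A.7(ii) to the columns of $\Lambda_*(\Lambda_*'\Lambda_*)^{-1/2}$, whose entries are at most $C/\sqrt p$ in modulus by Lemma A.3(i). This gives
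$$\|\Delta\|_F^2\le C\|\Pi_*D\Pi_*\|_F^2+Cp^{-1/2}\|\Delta_{\mathcal A^c}\|_1 .$$
Insert this bound in (A.22). Since $\gamma$ and $p^{-1/2}$ are small, both terms on its right side must vanish. Hence $\Delta=0$. ∎

**Proof of Corollary 5.1.** With probability tending to one, every local minimiser is the point of Theorem 4.1. Put $M=\Theta_0(\mathcal H^{-1}E_{jk})\Theta_0$. Since $\mathcal H$ is self-adjoint, (4.2) gives
$$\sqrt n(\hat\Psi_{jk}-\Psi_{0,jk})=\frac1{\sqrt n}\sum_i\{u_i'Mu_i-\operatorname{tr}(M\Psi_0)\}+O(d\sigma\sqrt{\log p}).$$
Each summand has variance $2\operatorname{tr}\{(M\Psi_0)^2\}=v_{jk}^2$. This is of constant order, because the eigenvalues of $\mathcal H$ lie in $[\kappa^{-2},\kappa^2]$. As a centred Gaussian quadratic form, the summand has fourth moment at most $15v_{jk}^4$. Lyapunov's theorem applies. ∎

**Proof of Corollary 5.2.** By Lemma A.2(iii) and Assumption 4, $\nabla(f-q)$ is $L_0$-Lipschitz on $\Omega$. Put
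$$s_t=\|\Psi^{t+1}-\Psi^t\|_F,\qquad e_t=\|\Psi^t-\hat\Psi\|_F,\qquad g_t=\Phi(\Psi^t)-\Phi(\hat\Psi).$$
The descent lemma gives $g_t-g_{t+1}\ge L_0s_t^2/2$. Optimality of $\Psi^{t+1}$ provides $\xi\in\partial\operatorname{pen}(\Psi^{t+1})$ with
$$\langle G(\Psi^{t+1})+\xi,\Psi^{t+1}-\hat\Psi\rangle\le3L_0s_te_{t+1}.$$
By (4.1), $e_{t+1}\le CL_0s_t$. Since $\Phi+L_0\|\cdot\|_F^2/2$ is convex on $\Omega$,
$$g_{t+1}\le3L_0s_te_{t+1}+\frac{L_0}2e_{t+1}^2\le CL_0^3s_t^2\le CL_0^2(g_t-g_{t+1}).$$
Thus $g_{t+1}\le(1-c\nu^{-2})g_t$. Integrating (4.1) along the segment from $\hat\Psi$ to $\Psi^t$ gives $g_t\ge\alpha e_t^2/4$, which completes the proof. ∎
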